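# The Hard Threshold $4/\sqrt3$ is Universal, and the Minimax Universal Threshold is $2.176$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider matrix denoising when only bounds on the noise variances $\|\mathbb EZZ'\|$ and $\|\mathbb EZ'Z\|$ are known. The noise may be heteroscedastic, correlated or sparse, and the signal may have full rank. We show that, given an observed singular value, white noise leaves the least signal in the corresponding singular component. For square matrices and unit variance bounds, it follows that the threshold $4/\sqrt3$ of Gavish and Donoho has asymptotic MSE at most $\sum_j\min(x_j^2,16/3)$ in every such noise, where $x_j$ are the signal singular values. No smaller threshold has an oracle inequality with leading constant one. We then resolve their conjecture that the white noise constants over nuclear norm balls persist in more complicated models. After correction of one entry, it is true for all isotropic noise. It is false in general: the exact constant of the threshold $\lambda=\gamma+1/\gamma$, $0<\gamma<1$, is $\max(\lambda,2\gamma+3\gamma^3)$. The minimax universal threshold is therefore neither Chatterjee's $2.02$ nor $4/\sqrt3$, but $\sqrt{(7+2\sqrt{13})/3}\approx2.176$. Its guarantee is within $9\%$ of the best achievable by any estimator.

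## I. Introduction

Suppose that an unknown $m$-by-$n$ matrix $X$, with singular values $x_1\ge x_2\ge\cdots$, is seen only through
$$Y=X+Z=\sum_iy_iu_iv_i',\qquad y_1\ge y_2\ge\cdots,$$
where $Z$ is centered noise. Singular Value Hard Thresholding (SVHT) estimates $X$ by $\hat X_\lambda=\sum_{y_i\ge\lambda}y_iu_iv_i'$.

Two theories say where $\lambda$ should go. Take $m=n$ and noise entries of variance at most $1/n$. Chatterjee [2] allows unequal variances, missing entries and any rank. He shows that $\lambda=2.02$ has mean squared error (MSE) of the order of the nuclear norm $\|X\|_*$, but does not find the sharp constant. Gavish and Donoho [1] assume white noise and fixed rank. They compute the asymptotic MSE (AMSE) exactly, and find that $4/\sqrt3$ dominates every other threshold; see also Perry [3].

In [1, Table III] they list, for several rules, the best $C$ in the bound $\mathrm{AMSE}\le C\|X\|_*$. It is $\sqrt3$ for their threshold and $3.70$ for Chatterjee's. In their conclusion they conjecture that these constants survive in more complicated models. The conjecture names no model. We test it in one that contains the models of both papers and also allows correlated noise.

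### A. Questions

- *Question 1.* Does $4/\sqrt3$ have any meaning when the noise is not white and the rank is not fixed?
- *Question 2.* Do the constants of [1] persist? Which threshold is minimax in the generality of [2]?
- *Question 3.* How much could be gained by using an arbitrary estimator?

### B. Answers

Let $\eta_*$ be the optimal shrinker for white noise [4], [5]. For square matrices, $\eta_*(y)=\sqrt{y^2-4}$. Our results rest on one inequality.

> *Whatever the structure of the noise, a data singular value $y_i$ beyond the white noise bulk edge satisfies $u_i'Xv_i\ge\eta_*(y_i)-o(1)$.*

- *Answer to Question 1.* Keeping a component reduces the error exactly when $u_i'Xv_i>y_i/2$. The threshold $4/\sqrt3$ is the smallest above which this is guaranteed in every noise. It is also the smallest with a sharp oracle inequality, and it dominates all larger thresholds (Theorems 1 and 2).
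- *Answer to Question 2.* The constants persist whenever the noise is isotropic (Theorem 3). In general $3.70$ remains exact, but $\sqrt3$ becomes $4/\sqrt3$, and the minimax threshold moves to $2.176$ (Theorem 4).
- *Answer to Question 3.* No estimator has a constant below $2$, and the white noise shrinker $\eta_*$ attains it (Theorem 5).

### C. Universal thresholding in practice

Let $\sigma_1^2\ge\sigma_2^2$ be upper bounds on $\|\mathbb EZZ'\|$ and $\|\mathbb EZ'Z\|$, after transposing if necessary. For independent entries, these norms are the largest row sum and column sum of the variances. The threshold of Theorem 2 is
$$\tau_*=\lambda_*(\sigma_2^2/\sigma_1^2)\cdot\sigma_1,$$
where $\lambda_*(\cdot)$ is the function tabulated in [1]. The variance ratio takes the place of the aspect ratio, and nothing else about the noise has to be estimated.

## II. Preliminaries and setting

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A'$ for the transpose. Boldface denotes the symmetric dilation $\mathbf A=\begin{pmatrix}0&A\\A'&0\end{pmatrix}$.

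### A. Scaling and shrinkage rules

We scale so that $\sigma_1^2=1$ and $\sigma_2^2=\beta\in(0,1]$, and put $y_\pm=1\pm\sqrt\beta$. For $y>y_+$, define the decreasing function $t=t(y)\in(0,\beta^{-1/2})$ by $y^2=(1+t)(1+\beta t)/t$. Let
$$x(y)=t^{-1/2},\qquad g_1=\frac{1+t}y,\qquad g_2=\frac{1+\beta t}y .$$
In white noise, $x(y)$ is the signal singular value that produces $y$ [6]. Direct calculation gives
$$g_1g_2=t,\qquad g_1(y-g_2)=g_2(y-\beta g_1)=1,\tag{1}$$
$$\eta_*(y):=\frac{\sqrt{(y^2-y_+^2)(y^2-y_-^2)}}{y}=\frac{1/t-\beta t}{y}=y-\beta g_1-g_2.\tag{2}$$
The threshold $\lambda_*=\lambda_*(\beta)$ of [1] is the solution of $\eta_*(y)=y/2$. When $\beta=1$ we write $g=g_1=g_2$, so that $y=g+1/g$ and $\lambda_*=4/\sqrt3$.

A *rule* with cutoff $\lambda>y_+$ is a function $\eta$ that vanishes on $[0,\lambda)$, is continuous on $[\lambda,\infty)$, and has $\eta(y)-y$ bounded. It defines the denoiser $\hat X_\eta=\sum_i\eta(y_i)u_iv_i'$. Taking $\eta(y)$ equal to $y$, $\eta_*(y)$ or $y-y_+$ on $[\lambda,\infty)$ gives $\hat X_\lambda$, $\hat X_{opt,\lambda}$ and $\hat X_{soft,\lambda}$. The rank-one white noise AMSE of a rule is
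$$M_\eta(x)=\begin{cases}x^2,&x<x(\lambda),\\x^2-\eta(y)\big(2\eta_*(y)-\eta(y)\big),&x=x(y),\ y\ge\lambda.\end{cases}$$

### B. Asymptotic framework and problem statement

Let $m=\lfloor\beta n\rfloor$, and fix a sequence $\kappa=\kappa_n$ with $\kappa\log^2n\to0$. We consider sequences $Y_n=X_n+Z_n$ satisfying two assumptions.

1. *Noise of bounded matrix variance.* $Z=\sum_{j=1}^N\zeta_jA_j$, where the $A_j$ are nonrandom. The $\zeta_j$ are independent and centered, and are either all standard Gaussian or all bounded by $1$. Moreover,
$$\|\mathbb EZZ'\|\le1,\qquad\|\mathbb EZ'Z\|\le\beta,\qquad\Big\|\sum_j\alpha_jA_j\Big\|_F\le\kappa\|\alpha\|\quad(\alpha\in\mathbb R^N).$$
We call this class $\mathcal Z_n$.

2. *Signal of small effective rank.* $X$ is nonrandom and $\kappa^2R(X)\to0$, where
$$R_\lambda(X)=\sum_j\min(x_j^2,\lambda^2)=\min_B\big\{\|B-X\|_F^2+\lambda^2\operatorname{rank}B\big\},\qquad R=R_{y_+}.$$

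The noise is *isotropic* if $\|\mathbb EZZ'-I\|+\|\mathbb EZ'Z-\beta I\|\to0$.

No incoherence, spectral gap or bound on $\|X\|$ is assumed, and the noise covariance may be aligned with $X$. Since the sequences are arbitrary, our bounds are uniform over $\mathcal Z_n$ and over sets of signals on which $\kappa^2R\to0$ uniformly. The upper bounds do not use the relation between $m$ and $\beta$. They hold for any shape, with $n$ the larger dimension.

The class $\mathcal Z_n$ contains every Gaussian noise that obeys the two variance bounds and whose entries have a covariance matrix of norm at most $\kappa^2$. White noise has $\kappa=n^{-1/2}$, and the signal assumption is then $R(X)=o(n)$.

The class also contains the model of [2]. There, independent entries in $[-1,1]$ with mean matrix $M$ are each observed with probability $p$. Fill the gaps with zeros and divide by $\sqrt{np}$. Then $X=\sqrt{p/n}\,M$ and $\kappa=2/\sqrt{np}$. We require $np\gg\log^4n$. The signal assumption says precisely that our bound on the MSE per entry of $M$ tends to zero.

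## III. Results

### A. White noise is least favorable given the data singular value

**Theorem 1.** *Fix $\lambda>y_+$. With probability at least $1-n^{-4}$ for large $n$, uniformly over all $i$ with $y_i\ge\lambda$,*
$$u_i'Xv_i\ge\eta_*(y_i)-o(1).$$
*If the noise is isotropic, then $u_i'Xv_i=\eta_*(y_i)+o(1)$.*

### B. The threshold $\lambda_*$ is universal

**Theorem 2.**

1. **Sharp oracle inequality.** *If $\lambda\ge\lambda_*$, then*
$$\mathbb E\|\hat X_\lambda-X\|_F^2\le(1+o(1))R_\lambda(X)+o(1).\tag{3}$$
2. **Larger thresholds are dominated.** *If $\lambda>\lambda_*$, then*
$$\mathbb E\|\hat X_{\lambda_*}-X\|_F^2\le\mathbb E\|\hat X_\lambda-X\|_F^2+o(1+R(X)).$$
3. **Smaller thresholds can do harm.** *If $y_+<\lambda<\lambda_*$, then (3) fails in white noise, even with $\|X\|_F^2$ in place of $R_\lambda(X)$.*

### C. Minimaxity over matrices of bounded nuclear norm

Let $\kappa\ge n^{-1/2}$, and let $\xi=\xi_n\to\infty$ with $\kappa^2\xi\to0$. Since $R(X)\le y_+\|X\|_*$, the whole ball $\|X\|_*\le\xi$ lies in our framework.

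**Theorem 3. The white noise constants hold in all isotropic noise.** *For any isotropic noise sequence and any rule,*
$$\lim_{n\to\infty}\frac1\xi\sup_{\|X\|_*\le\xi}\mathbb E\|\hat X_\eta-X\|_F^2=\sup_{x>0}\frac{M_\eta(x)}x.$$

For the full noise class, define
$$C(\hat X)=\lim_{n\to\infty}\frac1\xi\sup_{\|X\|_*\le\xi}\ \sup_{Z\in\mathcal Z_n}\mathbb E\|\hat X-X\|_F^2 .$$

**Theorem 4.** *Let $\beta=1$ and $\lambda=\gamma+1/\gamma$ with $0<\gamma<1$.*

1. **Exact worst-case risk of SVHT.** *The limit exists, and*
$$C(\hat X_\lambda)=\max\{\lambda,\ 2\gamma+3\gamma^3\}.$$
2. **Minimax universal threshold.** *The unique minimizer, and also the minimum value, is*
$$\lambda_u=\sqrt{\frac{7+2\sqrt{13}}3}=2.1764\ldots$$
3. **Other rules.** $C(\hat X_{opt,\lambda})=C(\hat X_{soft,\lambda})=\lambda$.

*These constants are unchanged if $\mathcal Z_n$ is restricted to independent entries of variance at most $1/n$.*

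Table I collects the constants.

| Rule | Listed in [1] | Any isotropic noise | Worst noise in $\mathcal Z_n$ |
|---|---|---|---|
| Optimal shrinker, $\lambda\downarrow2$ | $1$ | $4\sqrt6/9\approx1.09$ | $2$ |
| Soft threshold, $\lambda\downarrow2$ | $1.38$ | $1.38$ | $2$ |
| SVHT at $4/\sqrt3$ | $\sqrt3$ | $\sqrt3$ | $4/\sqrt3\approx2.31$ |
| SVHT at $\lambda_u$ | – | $2.18$ | $2.18$ |
| SVHT at $2.02$ | $3.70$ | $3.70$ | $3.70$ |

*Table I. Best constants over nuclear norm balls, for $\beta=1$.*

The first entry of [1] needs correction already in white noise. The AMSE there is $2-1/x^2$ for $x\ge1$, and its ratio to $x$ peaks at $x=\sqrt{3/2}$ rather than at $x=1$. We omit the truncated SVD, which requires the rank.

### D. Comparison with arbitrary estimators

Call a set of matrices *solid* if, together with $X$, it contains every matrix whose $j$-th singular value is at most $x_j$ for all $j$. Nuclear norm balls and all other Schatten balls are solid.

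**Theorem 5.**

1. *For every $\lambda>y_+$, inequality (3) holds for $\hat X_{opt,\lambda}$.*
2. *Let $\kappa\ge n^{-1/2}$, let $\Theta_n$ be solid, and put $R_n=\sup_{\Theta_n}R$. If $\liminf R_n>0$ and $\kappa^2R_n\to0$, then*
$$\inf_{\hat X}\ \sup_{X\in\Theta_n,\,Z\in\mathcal Z_n}\mathbb E\|\hat X-X\|_F^2=(1+o(1))R_n,$$
*where the infimum is over all estimators.*

For a nuclear norm ball with $\beta=1$, we have $R_n\sim2\xi$.

## IV. Discussion

### A. Why there are two thresholds

White noise is least favorable for a given *data* singular value, but not for a given *signal*. White noise inflates singular values, so every $x>\sqrt3$ passes the threshold $4/\sqrt3$. A signal lying where the noise is weak is not inflated, and can be discarded even when $x$ is almost $4/\sqrt3$. This pushes the minimax threshold down.

Theorem 4 says that no variance profile, correlation or interaction between singular values is worse than both of these extremes. The discarded signal needs only $o(n)$ quiet rows and columns, so it is compatible with a perfect quarter-circle histogram.

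### B. The assumption on the signal cannot be dropped

Take square white Gaussian noise, and draw the entries of $X$ independently from $N(0,\alpha/n)$ with $1/3<\alpha<1$. Then $\mathbb E[X|Y]=\alpha Y/(1+\alpha)$, so
$$\mathbb E\|\hat X_{\lambda_*}-X\|_F^2=\mathbb E\|X\|_F^2+\tfrac{1-\alpha}{1+\alpha}\,\mathbb E\|\hat X_{\lambda_*}\|_F^2.$$
The last term is of order $n$, because the bulk of $Y$ extends to $2\sqrt{1+\alpha}>\lambda_*$. Hence (3) can fail when $R(X)$ is of order $n$.

### C. Relation to earlier work

Exact results for colored noise, such as OptShrink [7] and ScreeNOT [8], concern fixed rank and signal vectors in generic position relative to the noise. Bigot and Male [9] locate outliers under a given variance profile. Landa et al. [10] equalize an unknown profile of independent entries. Such methods can exploit the structure they assume, while our aim is a guarantee that needs none.

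Oracle inequalities that use only $\|Z\|$ are known for hard thresholding [11] and soft thresholding [12]. The inequality of [12] has leading constant one and a penalty of $(1+\sqrt2)^2\|Z\|^2$ per unit of rank. That is about $23.3$ in the square case, compared with the exact penalties $16/3$ and $4$ here. The benchmark $R$ is the analog of the ideal risk of Donoho and Johnstone [13].

Our probabilistic input is the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel [14], with its extension by Brailovskaya and van Handel [15]. The closest result to ours is by Bandeira, Cipolloni, Schröder and van Handel [16]. They find the top outlier and its eigenvector overlap in isotropic noise, which anticipates the equality case of Theorem 1. They also treat a particular anisotropic block model. The inequality for arbitrary anisotropic noise is, to our knowledge, new. Splitting the free model into creation and annihilation parts is a classical way to bound its norm [17], [18]. We use it to bound singular vectors.

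## V. Proofs

### A. The free model

Let $\mathcal F=\bigoplus_{k\ge0}(\mathbb R^N)^{\otimes k}$, and let $\ell_jf=e_j\otimes f$. On $\mathbb R^{m+n}\otimes\mathcal F$ define
$$T=\sum_j(\operatorname{Var}\zeta_j)^{1/2}\mathbf A_j\otimes\ell_j,\qquad S=T+T'.$$
We call the $k$-th summand *level $k$*, and identify level $0$ with $\mathbb R^{m+n}$. Let $P_k$ project onto levels $\ge k$, and let $\mu_k$ be the compression of $S^k$ to level $0$.

The operator $T$ raises the level by one. It exchanges *left* vectors, in $\mathbb R^m\otimes\mathcal F$, with *right* vectors, in $\mathbb R^n\otimes\mathcal F$. Also
$$T'T=\operatorname{diag}(\mathbb EZZ',\mathbb EZ'Z)\otimes I.$$
So $T$ has norm at most $1$ on left vectors and at most $\sqrt\beta$ on right vectors. In particular $\|S\|\le y_+$.

The operator $S$ is the free model of $\mathbf Z$ in [14], [15]. In the notation of those papers, $\sigma\le1$, $\sigma_*\le v\le\sqrt2\kappa$, and bounded summands have norm at most $\kappa$. By [14, Corollary 2.2] and the sharp matrix concentration theorem [15, Theorem 2.14], for $s\ge1$,
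$$\mathbb P\Big(\|Z\|>\|S\|+C_0\big[\kappa^{1/2}\log^{3/4}n+\kappa^{1/3}s^{2/3}+\kappa s\big]\Big)\le4ne^{-s},\tag{4}$$
where $C_0$ is universal. By [14, Theorem 2.8] and resolvent universality [15, Theorem 2.9], for fixed nonreal $z$,
$$\big\|\mathbb E(z-\mathbf Z)^{-1}-(I-P_1)(z-S)^{-1}(I-P_1)\big\|=O(\kappa+\kappa^3\log n).\tag{5}$$

**Lemma 1. Moments on a small subspace.** *Let $Q$ be a nonrandom projection in $\mathbb R^{m+n}$ with $\kappa^2\operatorname{rank}Q\to0$. Fix $\varepsilon>0$, $k$ and $D$. For large $n$, with probability at least $1-n^{-D}$, we have $\|Z\|\le y_++\varepsilon$ and $\|Q(\mathbf Z^k-\mu_k)Q\|\le\varepsilon$.*

*Proof.* The norm bound follows from (4). The functions $h\mapsto(y-h)^{-1}$, $y\ge4$, span a dense subspace of $C[-3,3]$. So it suffices to compare $Q(y-\mathbf Z)^{-1}Q$ with $Q(y-S)^{-1}Q$ for fixed $y\ge4$.

For a unit vector $a$, the function $H\mapsto\langle a,(y-H)^{-1}a\rangle$ is convex on symmetric matrices with $\|H\|\le3$, and its gradient has Frobenius norm at most $1$. The supremum of its tangent planes is a convex $1$-Lipschitz extension $F_a$. Gaussian concentration, or Talagrand's inequality for convex functions [19], gives
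$$\mathbb P\big(|F_a(\mathbf Z)-\mathbb EF_a(\mathbf Z)|>\varepsilon\big)\le C_1e^{-c\varepsilon^2/\kappa^2}.$$

Let $f$ be continuous, compactly supported and equal to $(y-h)^{-1}$ on $[-3,3]$. By (4) and $\mathbb E\|Z\|_F^2\le n$, we have $\mathbb EF_a(\mathbf Z)=\mathbb E\langle a,f(\mathbf Z)a\rangle+o(1)$. Approximating $f$ uniformly by combinations of Poisson kernels, (5) shows that this equals $\langle a,(y-S)^{-1}a\rangle+o(1)$, uniformly in $a$. Finally take a union bound over a $1/4$-net of the unit sphere in the range of $Q$, of size at most $9^{\operatorname{rank}Q}$. ∎

**Lemma 2. Maximum principle.** *Let $y>y_+$, and let $p_k,q_k$ be bounded nonnegative sequences with*
$$yp_k\le\sqrt\beta\,q_{k-1}+q_{k+1},\qquad yq_k\le p_{k-1}+\sqrt\beta\,p_{k+1}\qquad(k\ge1).$$
*Then $p_1\le\sqrt\beta\,g_1q_0$ and $q_1\le g_2p_0$.*

*Proof.* Put $\bar p_0=p_0$, $\bar q_0=q_0$, $\bar p_k=\sqrt\beta g_1\bar q_{k-1}$ and $\bar q_k=g_2\bar p_{k-1}$. By (1) these satisfy the recursions with equality. They are bounded since $\sqrt\beta\,t<1$. So $\delta=\sup_k\max(p_k-\bar p_k,q_k-\bar q_k)$ is finite and nonnegative, and $y\delta\le y_+\delta$. Hence $\delta=0$. ∎

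### B. Reduction to a signal orthogonal to the noise

Fix a rule with cutoff $\lambda$. Let $K=\#\{i:y_i\ge\lambda\}$ and $R=R(X)$.

**Lemma 3.** *There is a sequence $\varepsilon=\varepsilon_n\to0$ with the following property. Let $Q_1,Q_2$ project onto the left and right singular vectors of $X$ with $x_j>\varepsilon$. Put $Q=Q_1\oplus Q_2$, $X_\circ=Q_1YQ_2$ and $Z_\circ=Y-X_\circ$. For large $n$, on an event of probability at least $1-n^{-4}$:*

*(a) $Q\mathbf Z_\circ Q=0$, $\|Z_\circ\|\le y_++o(1)$, and $\|Q(\mathbf Z_\circ^k-\mu_k)Q\|\to0$ for each $k$.*

*(b) $\|X-X_\circ\|\to0$, and the nonzero singular values of $X_\circ$ are $(1+O(\varepsilon))x_j$, for $x_j>\varepsilon$.*

*(c) $K=O(R)$, and $\|\hat X_\eta-X\|_F^2=\|\hat X_\eta-X_\circ\|_F^2+\sum_{x_j\le\varepsilon}x_j^2+o(R)$.*

*The complementary event contributes $o(1)$ to the MSE.*

*Proof.* We have $\operatorname{rank}Q_1\le R/\varepsilon^2$, so Lemma 1 applies for each fixed $\varepsilon\le1$. By a diagonal argument, we may let $\varepsilon\to0$ so slowly that, with the stated probability, $\|Z\|\le y_++\varepsilon$ and $\|Q(\mathbf Z^k-\mu_k)Q\|\le\varepsilon^2$ for all $k\le1/\varepsilon$. Since $\mu_1=0$, this includes $\|Q_1ZQ_2\|\le\varepsilon^2$.

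Write $X=X_1+X_2$ with $X_1=Q_1XQ_2$. Then $\|X_\circ-X_1\|\le\varepsilon^2$ and $\|Z_\circ-Z\|\le2\varepsilon$, which give (a) and (b).

If $y_i\ge\lambda$, then $x_i\ge(\lambda-y_+)/2$ for large $n$. So $K=O(R)$. The matrix $\hat X_\eta-X_\circ=(\hat X_\eta-Y)+Z_\circ$ has bounded norm. Splitting the singular values of $X_\circ$ at $1$ writes it as a bounded matrix of rank $O(R)$ plus a matrix of squared Frobenius norm $O(R)$. Thus $\|\hat X_\eta-X_\circ\|_F^2=O(R)$. Also $\|X_\circ-X_1\|_F^2\le\varepsilon^2R$.

The identity $y_i(I-Q_1)u_i=(I-Q_1)Z_\circ v_i$ gives $u_i'X_2v_i=O(\varepsilon/y_i)$. Hence $\langle\hat X_\eta,X_2\rangle=O(\varepsilon K)$. Expanding $\|(\hat X_\eta-X_1)-X_2\|_F^2$ proves (c).

Finally, the loss never exceeds $O(n)(1+\|Z\|^2)$, whose second moment is $O(n^2)$ by (4). The last claim follows by Cauchy–Schwarz. ∎

By Lemma 3, it suffices to prove Theorem 1 and our risk bounds for $(X_\circ,Z_\circ)$ on this event. **Until Section V-E we work with this pair and drop the subscript.** Since $X$ is now a compression of $Y$, we have $x_j\le y_j$ for all $j$. Put $s_i=u_i'Zv_i$, so that
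$$\|\hat X_\eta-X\|_F^2=\sum_jx_j^2-\sum_{i\le K}G_i,\qquad G_i=\eta(y_i)\big(2y_i-2s_i-\eta(y_i)\big).\tag{6}$$
All error terms below are uniform in $i\le K$. An error $o(1)$ for each $i$ therefore adds up to $o(R)$.

### C. Data singular vectors in the free model

If $\mathbf Yw=yw$ with $y\ge\lambda$, then $w=(y-\mathbf Z)^{-1}\mathbf Xw$. Define its *free counterpart*
$$\tilde w=(y-S)^{-1}\mathbf Xw.$$
Write $(\tilde u_i,\tilde v_i)$ for the counterpart of $(u_i,v_i)$.

**Lemma 4.** *For $i\le K$ and $w=(u_i,v_i)$,*
$$\|\tilde u_i\|=1+o(1),\quad\|\tilde v_i\|=1+o(1),\quad Q\tilde w=Qw+o(1),\quad\langle\tilde u_i,S\tilde v_i\rangle=s_i+o(1/y_i).$$
*Let $W$ have columns $(u_i,v_i)/\sqrt2$ for $i$ in any subset of $\{1,\dots,K\}$, and let $\tilde W$ hold their counterparts. Then $\|\tilde W'\tilde W-I\|=o(1)$.*

*Proof.* Let $\Lambda=\operatorname{diag}(y_i)$ and $H=\mathbf XW\Lambda^{-1}=W-\mathbf ZW\Lambda^{-1}$. Then $H=QH$, $\|H\|\le2$, and
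$$W=\sum_k\mathbf Z^kH\Lambda^{-k},\qquad\tilde W=\sum_kS^kH\Lambda^{-k}.$$
Both series converge geometrically, uniformly in large $n$. By Lemma 3(a),
$$W'W-\tilde W'\tilde W=\sum_{j,k}\Lambda^{-j}H'Q(\mathbf Z^{j+k}-\mu_{j+k})QH\Lambda^{-k}=o(1).$$
Likewise $QW-Q\tilde W=o(1)$.

The matrix $J=\operatorname{diag}(I_m,-I_n)$ commutes with $Q$ and anticommutes with $\mathbf Z$ and $S$. The same expansion therefore gives $\langle\tilde w,J\tilde w\rangle=\langle w,Jw\rangle+o(1)=o(1)$. This yields the two separate norms.

Finally, expand $\langle w,\mathbf Zw\rangle-\langle\tilde w,S\tilde w\rangle$. The term $j=k=0$ vanishes exactly, since $Q\mathbf ZQ=0=\mu_1$. All other terms carry a factor $1/y_i$. ∎

**Lemma 5. The basic inequality.** *Let $\Pi\le Q_1$ be any projection, and put $\rho_i=\min\{1,\|Z'\Pi u_i\|+\|u_i-\Pi u_i\|\}$. For $i\le K$,*
$$s_i\le\beta g_1(y_i)+\rho_i\,g_2(y_i)+o(1/y_i).$$

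*Proof.* Drop the index $i$. Since $(y-S)\tilde w$ lies in level $0$, for $k\ge1$ we have
$$yP_k\tilde w=TP_{k-1}\tilde w+T'P_{k+1}\tilde w.\tag{7}$$
Take left and right parts and apply the triangle inequality. This shows that $p_k=\|P_k\tilde u\|$ and $q_k=\|P_k\tilde v\|$ satisfy the hypothesis of Lemma 2. Since $T=P_1T$,
$$\langle\tilde u,S\tilde v\rangle=\langle P_1\tilde u,T\tilde v\rangle+\langle T\tilde u,P_1\tilde v\rangle\le\beta g_1\|\tilde v\|^2+g_2\|T\tilde u\|\,\|\tilde u\|.$$
Now $\|T\tilde u\|\le\|\tilde u\|$, and also $\|T\tilde u\|\le\|T\Pi u\|+\|\tilde u-\Pi u\|$. By Lemmas 3(a) and 4,
$$\|T\Pi u\|^2=\langle\Pi u,\mu_2\Pi u\rangle=\|Z'\Pi u\|^2+o(1),\qquad\|\tilde u-\Pi u\|^2=\|u-\Pi u\|^2+o(1).$$
So $\|T\tilde u\|\le\rho+o(1)$. Since $g_1,g_2=O(1/y)$, Lemma 4 completes the proof. ∎

**Lemma 6. Location of the signal singular values.**

*(a) If $\beta=1$, then $x_i\ge x(y_i)-o(1/y_i)$ for $i\le K$.*

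*(b) In isotropic noise, $x_i=x(y_i)+o(1/y_i)$ and $u_i'Xv_i=\eta_*(y_i)+o(1/y_i)$ for $i\le K$. Also $x_j\le x(\lambda)+o(1)$ for $j>K$.*

*Proof.* On the range of $Q$, uniformly in $y\ge\lambda$,
$$L(y):=Q(y-\mathbf Z)^{-1}Q=\sum_ky^{-k-1}Q\mu_kQ+o(y^{-3}).$$
The derivatives in $y$ agree up to $o(y^{-4})$.

Conjugate $y-\mathbf Y$ by $(y-\mathbf Z)^{-1/2}$ and apply the law of inertia. The $j$-th largest eigenvalue of $L^{1/2}\mathbf XL^{1/2}$ is then above, equal to or below $1$ according as $y_j$ is above, equal to or below $y$. By Ostrowski's theorem [20, Theorem 4.5.9], for $x_j>0$ this eigenvalue is $x_j$ times a number between the extreme eigenvalues of $L$.

(a) The odd $\mu_k$ vanish. Each $\mu_{2k}$ is a sum of contractions indexed by Dyck paths, so its norm is at most the $k$-th Catalan number. Therefore $\|L(y)\|\le g+o(y^{-3})$. The claim follows from $1\le x_i\|L(y_i)\|$.

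(b) Splitting paths at their first return to level $0$ gives $\mu_k=\sum_{j\le k-2}\Sigma(\mu_j)\mu_{k-2-j}$, where $\Sigma(H)=\sum_l\operatorname{Var}(\zeta_l)\mathbf A_lH\mathbf A_l$. The map $\Sigma$ is a contraction. By isotropy it sends $\operatorname{diag}(a_1I,a_2I)$ to $\operatorname{diag}(a_2I,\beta a_1I)+o(1)$. The equations (1) encode the limiting recursion, so
$$L=\operatorname{diag}(g_1I,g_2I)+o(y^{-3}),$$
with the corresponding estimate for derivatives. Conjugating $\mathbf X$ by the square root of this diagonal matrix multiplies it by $\sqrt t$. The eigenvalue above is therefore $x_j\sqrt{t(y)}\,(1+o(y^{-2}))$. Taking $y=y_i$ and $y=\lambda$ gives the two claims about the $x_j$.

Let $c=(c_1,c_2)=(Xv_i,X'u_i)$ and $a=u_i'Xv_i$, so that $\|c\|=O(y)$ at $y=y_i$. From $Q(u_i,v_i)=Lc$ we get
$$a=g_1\|c_1\|^2+o(1/y)=g_2\|c_2\|^2+o(1/y).$$
Using (1) and $d\log t/dy=-2/\eta_*$, we obtain
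$$2=\|(u_i,v_i)\|^2=-\Big\langle c,\frac{dL}{dy}c\Big\rangle=-a\,\frac{d\log(g_1g_2)}{dy}+o(y^{-2})=\frac{2a}{\eta_*}+o(y^{-2}).\qquad∎$$

### D. Proofs of the main results

**Proof of Theorem 1.** Since $u_i'Xv_i=y_i-s_i$, the inequality follows from Lemma 5, $\rho_i\le1$ and (2). The equality is Lemma 6(b). ∎

**Proof of Theorem 2.** The function $2y(\beta g_1+g_2)=2(1+\beta+2\beta t)$ decreases in $y$, and equals $\lambda_*^2$ at $y=\lambda_*$. So for hard thresholding and $y_i\ge\lambda_*$, Lemma 5 gives
$$G_i=y_i^2-2y_is_i\ge y_i^2-\lambda_*^2-o(1).$$
In particular $G_i\ge-o(1)$, which proves part 2 by (6). Since $x_j\le y_j$, it also follows for $\lambda\ge\lambda_*$ that $\sum_{i\le K}G_i\ge\sum_j(x_j^2-\lambda^2)_+-o(K)$. This proves part 1.

For part 3, take a rank-one signal with $x=x(y)$, where $\lambda<y<\lambda_*$. By [1, Lemma 4], the loss in white noise converges almost surely to $x^2+y(y-2\eta_*(y))>x^2$. Apply Fatou's lemma. ∎

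**Proof of Theorem 3.** By (6) and Lemma 6(b), the loss equals
$$\sum_{i\le K}M_\eta(x(y_i))+\sum_{j>K}x_j^2+o(K).$$
Let $C=\sup_xM_\eta(x)/x$, and note that $C\ge x(\lambda)$. By Lemma 6(b) again, the loss is at most $(C+o(1))\|X\|_*$.

Conversely, take $\lfloor\xi/x\rfloor=o(n)$ singular values equal to a fixed $x\ne x(\lambda)$. The same formula gives loss $\xi\,(M_\eta(x)/x+o(1))$. Since $M_\eta$ is right-continuous, the supremum over these $x$ is $C$. ∎

**Proof of Theorem 5, part 1.** Let $\Pi$ project onto the left singular vectors of $X$ with $x_j>\lambda$. Put $D_i=y_i^2-y_+^2$. Since $\langle\Pi X,\Pi Z\rangle=0$,
$$\begin{aligned}\sum_j(x_j^2-\lambda^2)_+&=\operatorname{tr}\Pi(YY'-\lambda^2)-\|Z'\Pi\|_F^2\\&\le\sum_{i\le K}\Big[D_i-D_i\|u_i-\Pi u_i\|^2-\|Z'\Pi u_i\|^2\Big]\le\sum_{i\le K}D_i\Big(1-\frac{\rho_i^2}{y_i^2}\Big).\end{aligned}$$
The last step uses $Dq^2+p^2\ge(p+q)^2D/(D+1)$ and $D_i+1\le y_i^2$.

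By (2), at $y=y_i$ we have $\eta_*^2\ge D_i(1-y_i^{-2})$ and $\eta_*g_2\ge D_i/y_i^2$. So Lemma 5 gives
$$G_i\ge\eta_*^2+2\eta_*g_2(1-\rho_i)-o(1)\ge D_i\Big(1-\frac{2\rho_i-1}{y_i^2}\Big)-o(1).$$
Since $2\rho_i-1\le\rho_i^2$, substitution in (6) proves the claim. ∎

**Proof of Theorem 4.** Let $C=\max\{\lambda,2\gamma+3\gamma^3\}$.

*Lower bounds.* With $Z=0$ and all nonzero $x_j$ just below $\lambda$, every rule with cutoff $\lambda$ returns zero. So its constant is at least $\lambda$. In white noise, hard thresholding has $M_\eta(1/\gamma)=2+3\gamma^2$, so Theorem 3 gives the lower bound $2\gamma+3\gamma^3$. Both examples have independent entries.

*The minimizer.* The two terms of $C$ are strictly monotone in opposite directions. They meet when $3\gamma^4+\gamma^2=1$, that is, at $\lambda=\lambda_u$. Hence part 2 follows from part 1, and always $C\ge\lambda_u>2.176$.

*Upper bound in part 1.* Put $f(x)=x^2-Cx$. By (6), we must show that
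$$\Delta:=\sum_jf(x_j)-\sum_{i\le K}(y_i^2-2y_is_i)\le o(K).$$
For a given $i\le K$, write $y=y_i$, $s=s_i$, $g=g(y_i)\le\gamma$ and $z=1/g$. By Lemmas 5 and 6(a),
$$s\le2g+o(1/y),\qquad z-o(1/y)\le x_i\le y.\tag{8}$$
For $j>K$ we have $x_j<\lambda\le C$, so $f(x_j)\le0$.

*Case 1: $C\ge4\gamma$.* By convexity, $f(x_i)\le\max\{f(z),f(y)\}+o(1)$. Moreover,
$$f(z)-(y^2-4yg)=z(2g+3g^3-C)\le0,\qquad f(y)-(y^2-4yg)=y(4g-C)\le0.$$
Together with (8), this gives $\Delta\le o(K)$.

*Case 2: $C<4\gamma$.* Here signal and data singular values can no longer be paired one by one. Put $b=C/2$. From $2\gamma+3\gamma^3\le C<4\gamma$ we get
$$\gamma^2<\tfrac23,\qquad1.088<b<2\gamma,\qquad b\ge\sqrt6\,\gamma^2,\qquad0\le C-\lambda<1/\gamma.\tag{9}$$

*Step 1: isolating the harmful components.* Let $d(x)=\big((\lambda-b)^2-(x-b)^2\big)_+$. It is supported on $[C-\lambda,\lambda]$, where $f=f(\lambda)-d$. The function $f$ increases on $[\lambda,\infty)$, and $f(\lambda)\le0$.

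For $i\le K$ and large $n$, (8) and (9) give $x_i>C-\lambda$. Hence $f(x_i)\le f(y_i)-d(x_i)$. For $j>K$ we have $f(x_j)\le-d(x_j)$. With $B=\{i\le K:4g(y_i)>C\}$, it follows that
$$\Delta\le\sum_{i\in B}y_i(2s_i-C)-\operatorname{tr}d(\mathbf X)+o(K).\tag{10}$$
For $i\in B$ we have $z<4/C<1.84$ and $y<2.4$.

*Step 2: a test subspace.* Form $W$, $\tilde W$ and $\Lambda$ from the indices in $B$. Let $\Omega=(I-P_1)\tilde W$, with columns $\omega_i$. By (7),
$$P_k\tilde W\Lambda=TP_{k-1}\tilde W+T'P_{k+1}\tilde W.$$
Since $\|\Lambda^{-1}\|\le1/\lambda$, Lemma 2 applies at $\lambda$ to the operator norms $p_k=q_k=\|P_k\tilde W\|$. It gives $\|P_1\tilde W\|\le\gamma\|\tilde W\|$. By Lemma 4,
$$\Omega'\Omega\succeq(1-\gamma^2-o(1))I.$$
So the projection onto the range of $\Omega$ has rank $|B|$, and is at most $\Omega\Omega'/(1-\gamma^2-o(1))$.

The matrix $E=(\lambda-b)^2-d(\mathbf X)$ is bounded, and $0\preceq E\preceq(\mathbf X-b)^2$. Taking the trace of $d(\mathbf X)\succeq0$ over the range of $\Omega$ only, we obtain
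$$\operatorname{tr}d(\mathbf X)\ge\sum_{i\in B}\Big[(\lambda-b)^2-\frac{\langle\omega_i,E\omega_i\rangle}{1-\gamma^2}\Big]-o(K).\tag{11}$$

*Step 3: a single test vector.* Let $w$ be a column of $W$. Let $\omega$ and $\nu$ be the components of $\tilde w$ in levels $0$ and $1$, and put $\tau=\|P_1\tilde w\|$. Lemma 2 applies both to the tail norms of $\tilde w$ and to the norms of its individual levels. It gives
$$\tau\le g+o(1),\qquad\|\nu\|\le g\|\omega\|.$$
The equation for $\tilde w$ in level $0$ reads $y\omega-T'\nu=\mathbf Xw$. By Lemma 4, $\|\omega\|^2=1-\tau^2+o(1)$ and $\langle\omega,\mathbf Xw\rangle=y-s+o(1)$. Hence
$$\langle\omega,T'\nu\rangle=s-y\tau^2+o(1).$$

The vector $\hat\omega=Qw+(I-Q)\omega$ equals $\omega+o(1)$ and satisfies $\mathbf X\hat\omega=\mathbf Xw$. With $h=y-b$, we have, up to $o(1)$,
$$\begin{aligned}\langle\omega,E\omega\rangle&\le\|(\mathbf X-b)\hat\omega\|^2=\|h\omega-T'\nu\|^2\\&\le(h^2+g^2)(1-\tau^2)-2h(s-y\tau^2)\\&\le(1-g^2)(z-b)^2+2h(2g-s).\end{aligned}$$
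The last step replaces $\tau$ by $g$. This is allowed because the coefficient of $\tau^2$ is $z^2+2-b^2$, which is positive by (9).

*Step 4: a scalar inequality.* Substitute Step 3 in (11), and then in (10). Up to $o(1)$, each $i\in B$ contributes at most
$$-\Psi(z)-2(2g-s)\,\frac{b-y\gamma^2}{1-\gamma^2},$$
where
$$\Psi(z)=(\lambda-b)^2-\frac{(1-z^{-2})(z-b)^2}{1-\gamma^2}-\Big(z+\frac1z\Big)\Big(\frac4z-2b\Big).$$
The second term of the contribution is at most $o(1)$, by (8) and $y\gamma^2<\sqrt6\gamma^2\le b$.

It remains to show that $\Psi\ge0$ on $[1/\gamma,1.84]$. At the left endpoint, $\Psi(1/\gamma)=C/\gamma-2-3\gamma^2\ge0$. The derivative is
$$\frac{d\Psi}{dz}=\frac8{z^3}+2b\Big(1-\frac1{z^2}\Big)-\frac{2(z-b)}{1-\gamma^2}\Big(1-\frac b{z^3}\Big).$$
Here $b/z^3<2\gamma^4<1$. Also $(z-b)/(1-\gamma^2)<1.4$. This is trivial if $z\le b$. Otherwise, by (9), the ratio is at most $(1.84-b)/(1-b/\sqrt6)$, which decreases in $b$ and is below $1.4$ at $b=1.088$. Therefore
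$$\frac{d\Psi}{dz}\ge\frac{11-2.17z}{z^3}-0.63>0\qquad(1<z\le1.84).$$
This proves part 1.

*Upper bounds in part 3.* For the optimal shrinker, use part 1 of Theorem 5 and $\min(x^2,\lambda^2)\le\lambda x$.

For soft thresholding, let $\varphi(x)=x(x-\lambda)1_{\{x>\lambda\}}$, which is convex. Let $\Pi$ project onto the eigenvectors of $\mathbf X$ with eigenvalue above $\lambda$, and put $w_i=(u_i,v_i)/\sqrt2$. Each such unit eigenvector $e$ has $\langle e,\mathbf Ye\rangle=\langle e,\mathbf Xe\rangle$. By Jensen's inequality,
$$\sum_j(x_j^2-\lambda x_j)\le\operatorname{tr}\Pi\varphi(\mathbf Y)\le\sum_{i\le K}y_i(y_i-2)\|\Pi w_i\|^2.$$
Write $a=u_i'Xv_i\ge\eta_*(y)-o(1/y)$. By (6), it suffices to show that $2a-(y-2)\ge y\|\Pi w_i\|^2-o(1/y)$.

For $y\ge5/2$ this follows from $\eta_*\ge y-1$. For $y<5/2$ we have $\eta_*\ge3(y-2)$, so the left side is at least $5a/3-o(1)$. Let $c=\mathbf Xw_i$. Since $\langle c,\mathbf Zc\rangle=0$, Jensen's inequality gives
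$$a=\langle c,(y-\mathbf Z)^{-1}c\rangle\ge\|c\|^2/y\ge4\|\Pi w_i\|^2/y.$$
So $y\|\Pi w_i\|^2\le25a/16\le5a/3$. ∎

### E. The lower bound for arbitrary estimators

**Proof of Theorem 5, part 2.** The upper bound follows from part 1 and $R_\lambda\le(\lambda/y_+)^2R$, on letting $\lambda\downarrow y_+$.

For the lower bound, take a member of $\Theta_n$ with $R\sim R_n$, and cap its singular values at $(1-\delta)y_+$ for a small fixed $\delta>0$. Let $X_0\in\Theta_n$ be diagonal with these singular values $x_j$. Put $\theta(x)=1$ for $x\le\beta^{1/4}$. For larger $x$, define $\theta(x)\in(0,1)$ by
$$x^2=(y_+-\theta^2)(y_+-\theta^2\sqrt\beta).$$
Let $D_1,D_2$ be diagonal matrices of orders $m,n$, with entries $\theta(x_j)$ padded by ones. Let $G$ have independent $N(0,1/n)$ entries, and let $U,V$ be independent Haar orthogonal matrices. Set
$$X=UX_0V',\qquad Z=UD_1GD_2V'.$$
Given $U,V$, we have $X\in\Theta_n$ and $Z\in\mathcal Z_n$. So the minimax risk is at least the Bayes risk $\|X_0\|_F^2-\mathbb E\|\mathbb E[X|Y]\|_F^2$.

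Split $X=X_1+X_2$ at a singular value $\varepsilon\to0$, chosen so that the large part $X_1$ has rank $r=o(n)$. Since $\|X_0\|_F^2\ge(1-\delta)^2(1-o(1))R_n$, it suffices to show that $\mathbb E\|\mathbb E[X_l|Y]\|_F^2=o(\|X_0\|_F^2)$ for $l=1,2$.

*The large part.* By orthogonal invariance, $\mathbb E[X_1|Y]$ is fixed by every pair of orthogonal transformations that fixes $Y$. It is therefore almost surely a combination of the $u_iv_i'$, as in [4]. With $Q_1$ the projection onto the range of $X_1$,
$$\mathbb E\|\mathbb E[X_1|Y]\|_F^2\le\mathbb E\sum_i(u_i'X_1v_i)^2\le\|X_0\|_F^2\ \mathbb E\max_i\|Q_1u_i\|^2.$$

To bound the maximum, take $U,V$ to be identities and fix $z$ with $\operatorname{Im}z>0$. The $r$-by-$r$ corner of $G$ and the matrix $X_2$ have norm $o(1)$ in probability. The two off-diagonal blocks of $G$ are independent of its remaining block. The normalized traces of the left and right diagonal blocks of the resolvent of that block's dilation converge to $g_1(z)$ and $g_2(z)$. These are the Cauchy transforms of the symmetrized Marčenko–Pastur laws.

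Since $r=o(n)$, the Schur complement formula, the Hanson–Wright inequality and a net argument give, in operator norm and in probability,
$$Q_1(z-\mathbf Y)^{-1}Q_1=\operatorname{diag}\big(\Phi_{x_j}(z)\big)_{j\le r}+o(1),$$
where
$$\Phi_x=\frac1{A-x^2/B},\qquad A=z-\theta(x)^2g_2(z),\qquad B=z-\theta(x)^2\beta g_1(z).$$

The function $\Phi_x$ is the Cauchy transform of a probability measure. We check that it has no atom at any $y\ge0$. Recall that $g_2(y_\pm)=1$ and $\beta g_1(y_\pm)=\pm\sqrt\beta$, with the lower signs applying when $\beta<1$. Also, $A$ and $B$ increase on real intervals outside the supports.

- If $y\in\{0\}\cup[y_-,y_+]$, then $|\operatorname{Im}g_2(y+\mathrm i\nu)|/\nu\to\infty$ as $\nu\downarrow0$. Since $\operatorname{Im}(1/\Phi_x)\ge\theta^2|\operatorname{Im}g_2|$, we get $\nu\Phi_x(y+\mathrm i\nu)\to0$.
- If $y>y_+$, then $AB>(y_+-\theta^2)(y_+-\theta^2\sqrt\beta)\ge x^2$, so there is no pole.
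- If $0<y<y_-$, then $0<B<1$ and $A<y_--\theta^2$. So $AB<0$ when $\theta=1$, and $AB<y_+-\theta^2\le x^2$ otherwise. Again there is no pole.

By Dini's theorem, $\nu|\operatorname{Im}\Phi_x(y+\mathrm i\nu)|$ decreases to $0$ uniformly over $0\le x\le(1-\delta)y_+$ and $0\le y\le5$. With probability tending to one, $\|Y\|\le5$, and in any case
$$\|Q_1u_i\|^2\le2\nu\,\big\|\operatorname{Im}Q_1(y_i+\mathrm i\nu-\mathbf Y)^{-1}Q_1\big\|.$$
For fixed $\nu$, the resolvent approximation is uniform over $y\in[0,5]$ by equicontinuity. Letting $n\to\infty$ and then $\nu\downarrow0$ gives $\mathbb E\max_i\|Q_1u_i\|^2\to0$.

*The small part.* Reveal the first $r$ columns of $U$ and $V$. This can only increase the second moment of the posterior mean. The remaining information about $X_2$ is an $(m-r)$-by-$(n-r)$ block $X_2+G$, with $X_2$ Haar rotated and $G$ white.

Let $\mathcal K(\alpha)$ be the Kullback–Leibler divergence of the law of $\sqrt\alpha X_2+G$ from that of $G$. The I-MMSE identity [21] states that
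$$\frac{d\mathcal K}{d\alpha}=\frac n2\,\mathbb E\big\|\mathbb E[X_2\mid\sqrt\alpha X_2+G]\big\|_F^2,$$
and this is nondecreasing in $\alpha$. Its value at $\alpha=1$ is therefore at most
$$\mathcal K(2)\le\log\mathbb E\exp\big(2n\langle X_2,\bar X_2\rangle\big),$$
where $\bar X_2$ is an independent copy.

On $SO(m-r)$, the function $O\mapsto\langle OX_2,\bar X_2\rangle$ has mean zero and Lipschitz constant at most $\varepsilon\|X_2\|_F$. It is thus subgaussian with variance proxy $O(\varepsilon^2\|X_2\|_F^2/n)$ [19]. Hence $\mathcal K(2)=O(n\varepsilon^2\|X_2\|_F^2)$, and $\mathbb E\|\mathbb E[X_2|Y]\|_F^2=O(\varepsilon^2\|X_2\|_F^2)$. ∎

## VI. Conclusion

The fixed-rank white noise model is an extreme case of a much larger family, and this explains which of its conclusions survive. Those that concern an observed singular value, such as the point $4/\sqrt3$ above which a component is worth keeping, hold throughout the family. Those that concern a given signal hold in isotropic noise, and otherwise change as in Table I.

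Several questions remain. Our results are asymptotic and treat the variance bounds as known. Theorem 4 is limited to $\beta=1$. We have also not determined the minimax hard threshold over $\mathcal Z_n$ under a rank constraint.
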